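# Generalized Cross-Validation for Wavelet Shrinkage under Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Huang and Lin (2003) gave a strong consistency theorem for the generalized cross-validation (GCV) choice of the BLUPWAVE threshold, assuming normal errors, a Sobolev signal and large thresholds. We prove an almost sure oracle inequality with leading constant one for arbitrary bounded signals, periodized compactly supported wavelets, and iid errors having only a finite variance. The estimator is unchanged. The score is modified: it validates the fit against responses cleaned of outliers, and treats the finest $O(\log\log n)$ levels as noise. Thresholds are unrestricted and may be level dependent, and the primary resolution level may be selected with them. The ratio of selected loss to oracle loss tends to one if the oracle sum of squared errors dominates both $\log^4 n$ and the signal energy in those finest levels. The second condition is not needed for estimators that set these levels to zero. For such truncated estimators the unmodified score satisfies the same inequality under subexponential errors. Under polynomial tails, for Sobolev-type signals with the usual primary level, we find the critical truncation exponent that separates its efficiency from polynomial inefficiency.

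**Key words and phrases.** Generalized cross-validation, heavy tails, level dependent thresholding, nonnegative garrote, oracle inequality, Stein's identity, wavelet shrinkage.

## 1. Introduction

The BLUPWAVE rule of Huang and Lu (2000) replaces a wavelet coefficient $x$ by $(1-\tau^2/x^2)_+x$. It coincides with the nonnegative garrote (Breiman, 1995; Gao, 1998). Lu, Huang and Lin (2003) select $\tau$ by GCV, and their main theorem states that the selected loss divided by the smallest loss tends to one almost surely. The theorem assumes normal errors, a Sobolev signal and a single threshold, which its assumptions place above every signal coefficient being shrunk. They also propose, without theory, GCV choices of level dependent thresholds and of the primary resolution level.

GCV is due to Craven and Wahba (1979), and Li (1986, 1987) proved its optimality for linear estimators. For soft thresholding it was analyzed by Jansen, Malfait and Bultheel (1997) and Jansen (2015). Oracle inequalities for the closely related Stein unbiased risk estimate (SURE) were given by Donoho and Johnstone (1995), by Cai and Zhou (2009), whose rules include the garrote, and by Bellec and Zhang (2021). These nonlinear results rest on Stein's identity for the normal law.

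For other error laws, Neumann and Spokoiny (1995) and Averkamp and Houdré (2005) transfer Gaussian risk bounds over smoothness classes to errors with enough moments. We borrow two devices from that literature: discarding the finest levels, and using a normal approximation in the tails at the others. Fathi, Goldstein, Reinert and Saumard (2022) study SURE for soft thresholding under certain sub-Gaussian noise. They point out that the wavelet case requires overcoming the dependence created by the transform. Outlier cleaning appears in Bruce, Donoho, Gao and Martin (1994) and Oh, Nychka and Lee (2007), where it changes the estimator. Here it changes only the score.

Theorem 1 gives an oracle inequality for a cleaned GCV score, for bounded signals and unknown iid errors of finite variance. It covers a single threshold, level dependent thresholds and a selected primary level. To our knowledge, efficiency relative to the best realized loss has not been proved for a wavelet threshold selector under this moment condition. Theorems 2 and 3 concern the original score, applied to estimators whose finest levels are set to zero. They show that cleaning can be omitted for light tails, and that for polynomial tails omitting it can cost a power of $n$.

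## 2. BLUPWAVE

Let
$$y_i=f_i+\epsilon_i,\qquad i=1,\dots,n,\qquad n=2^{m+1}.$$
The deterministic vector $f$ may depend on $n$, and throughout $\|f\|^2\le F^2n$ for a constant $F$. Almost sure statements refer to $m\to\infty$ and hold for any joint law of the samples of different sizes.

Let $W$ be the orthogonal matrix of the discrete wavelet transform, and write $w=Wy$, $u=Wf$, $z=W\epsilon$. Level $\ell\in\{0,\dots,m\}$ has index set $I_\ell=\{2^\ell+1,\dots,2^{\ell+1}\}$ and scale $b_\ell=n/2^\ell$. For $0<\tau<\infty$ put
$$\eta_\tau(x)=\Big(x-\frac{\tau^2}{x}\Big)I(|x|>\tau),\qquad \eta_\tau'(x)=\Big(1+\frac{\tau^2}{x^2}\Big)I(|x|>\tau).$$
Let $\eta_0(x)=x$, $\eta_0'=1$ and $\eta_\infty=\eta_\infty'=0$. A threshold vector $t\in[0,\infty]^{m+1}$ defines an estimator and its loss:
$$\hat u_1=w_1,\qquad \hat u_k=\eta_{t_\ell}(w_k)\quad(k\in I_\ell),\qquad L(t)=\|\hat u-u\|^2 .$$
In the notation of Lu, Huang and Lin, $t_\ell^2=n\lambda_\ell$ and $L=nR_n$. Primary resolution level $j$ means that $t_\ell=0$ for $\ell<j$. Their score is
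$$GCV(t)=\frac{n\|w-\hat u\|^2}{\big(n-\sum_k\partial\hat u_k/\partial w_k\big)^2}.\tag{1}$$

Even for normal errors, (1) cannot be minimized over all thresholds. Let $2^j=o(n)$, and take a common threshold $0<\tau<\min_{k>2^j}|w_k|$. Then (1) equals $n/\sum_{k>2^j}w_k^{-2}$. A fixed fraction of the $u_k$ are bounded. Hence there is $c>0$ such that, for each $x\in(0,1)$, at least $cxn$ of these $|w_k|$ are below $x$ for all large $n$, almost surely. The infimum of (1) therefore tends to zero. Its denominator is at most $n^2$, so a global minimizer has $\|w-\hat u\|^2=o(n)$ and $L/n\to\sigma^2$, the error variance.

The theorem of Lu, Huang and Lin must thus be read with the search confined to the range in their assumptions. The score introduced next needs no such restriction.

## 3. The generalized cross-validation method

**3.1. The cleaned score and the main results.**

**Assumption 1** *The errors are iid with mean zero and variance $\sigma^2\in(0,\infty)$, and their law does not depend on $n$.*

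**Assumption 2** *The first row of $W$ is constant. For a constant $A$, each row at level $\ell$ has at most $Ab_\ell$ nonzero entries, all bounded in absolute value by $Ab_\ell^{-1/2}$. Each level can be partitioned into at most $A$ classes of rows with disjoint supports.*

**Assumption 3** *The deterministic cutoff $B=B_n$ satisfies $\log^{14}n\le B\le n$ for large $n$.*

Assumption 2 holds for periodized orthonormal wavelets with bounded, compactly supported $\phi$ and $\psi$, including the Daubechies and Symmlet bases. Indeed, $W_{ki}$ is the inner product of a wavelet of sup norm $O(2^{\ell/2})$ with a scaling function of $L^1$ norm $O(n^{-1/2})$, and each support meets boundedly many others at its level. By orthogonality, every row but the first sums to zero.

Call a level *coarse* if $b_\ell\ge B$ and *fine* otherwise. Let $\mathcal C$ and $\mathcal F$ be the unions of the corresponding sets $I_\ell$, and put $U_n=\|u_{\mathcal F}\|^2$. For $B=\log^{14}n$ there are $O(\log\log n)$ fine levels. At a coarse level define
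$$M_\ell=\frac{\sqrt{b_\ell}}{\log^3n},\qquad h_\ell(x)=\operatorname{sign}(x)\min\{|x|,(2M_\ell-|x|)_+\},$$
$$\tilde w_k=\sum_iW_{ki}\,h_\ell(y_i),\qquad k\in I_\ell.\tag{2}$$
The function $h_\ell$ is a redescending function of the type used by Hampel (1974). The *cleaned GCV score* is
$$G(t)=\frac{nQ(t)}{(n-D(t))^2},\tag{3}$$
where
$$Q(t)=\sum_{k\in\mathcal C}(\tilde w_k-\hat u_k)^2+\sum_{k\in\mathcal F}(w_k^2+\hat u_k^2),\qquad D(t)=1+\sum_{k\in\mathcal C}\frac{\partial\hat u_k}{\partial w_k}.$$
Here $\hat u$ is still computed from the raw data. The score does not use $\sigma$, $F$ or the error law. Note that $1\le D\le4n/B$.

A *family* is a nonempty set $\mathcal T$ of threshold vectors that is closed under adding a common positive constant to all nonzero coordinates. Examples are the level independent thresholds with primary level $j$, the level dependent thresholds with primary level $j$, and the union of either over $j$.

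A family is *truncated* if its members have $t_\ell=\infty$ at all fine levels. Each example has a truncated version. On a truncated family, (3) equals (1) whenever $\max_i|y_i|\le\min_\ell M_\ell$.

Write $L^*=\inf_{t\in\mathcal T}L(t)$. A *minimizer* of a score means any member of $\mathcal T$ whose score is within $1/n$ of the infimum.

**Theorem 1 (GCV Theorem)** *Suppose that Assumptions 1–3 hold and $\max_i|f_i|\le F$. Let $\hat t$ minimize $G$ over a family $\mathcal T$. Then*
$$\sqrt{L(\hat t)}\le(1+o(1))\sqrt{L^*}+O\big(\log^2n+\sqrt{U_n}\big)\quad a.s.$$
*If $\mathcal T$ is truncated, the term $\sqrt{U_n}$ can be deleted.*

For a truncated family, $L(\hat t)/L^*\to1$ thus holds for every bounded signal with $L^*/\log^4n\to\infty$. For the other families, consider the Sobolev condition in the form used by Lu, Huang and Lin: for some $s>0$ and $C_f<\infty$,
$$\sum_{k>2^\ell}u_k^2\le C_f\,n2^{-2\ell s}\qquad\text{for all }\ell\text{ and }n.\tag{4}$$

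**Corollary 1** *In Theorem 1, assume (4) and take $B=\log^{14}n$. Suppose that all members of $\mathcal T$ have primary level $j$, where $2^j\le n/B$ and $2^j/(\log^4n+n^{1-2s}B^{2s})\to\infty$. Then*
$$L(\hat t)/L^*\to1\quad a.s.$$

For every $s>0$ the corollary includes the usual choice $2^j\asymp n^{1/(2s+1)}$. For $s>1/2$ the lower bound on $j$ is just $2^j/\log^4n\to\infty$. The next two theorems concern the original score.

**Theorem 2** *Suppose that Assumptions 1–3 hold and $E|\epsilon_1|^p<\infty$ for some $p\ge2$. Let $\check t$ minimize (1) over a truncated family. Then*
$$\sqrt{L(\check t)}\le(1+o(1))\sqrt{L^*}+O\big(\log^2n+n^{1/2}B^{-p/4}\log^{3p/2}n\big)\quad a.s.$$
*If $E\exp(|\epsilon_1|^{1/3})<\infty$, the last term can be deleted.*

**Theorem 3** *Suppose that Assumptions 1–3 and (4) hold, and that $P(|\epsilon_1|>x)\asymp x^{-p}$ as $x\to\infty$, with $p>2$. Let $\alpha=1/(2s+1)$, $2^j\asymp n^\alpha$ and $\log B/\log n\to\beta\in[0,1-\alpha)$. Put $\gamma=1-\beta p/2$. Let $\check t$ minimize (1) over the truncated level independent, or level dependent, family with primary level $j$. Then, almost surely,*
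$$\frac{L(\check t)}{L^*}\to1\ \text{ if }\gamma<\alpha,\qquad \frac{L(\check t)}{L^*}=n^{\gamma-\alpha+o(1)}\ \text{ if }\gamma>\alpha .$$

The critical exponent is therefore $\beta=4s/\{p(2s+1)\}$, which depends on two unknown quantities. For bounded signals in the same setting, the cleaned score is efficient on both sides of it.

**3.2. Proofs for Theorem 1 and Corollary 1.** We condition on the outliers, level by level. They then shift the mean of $w_k$ but hardly affect that of $\tilde w_k$. The main step is to show that Stein's identity holds with an error that is small relative to the conditional risk of each coefficient. These errors can then be summed over all coefficients.

Below, $n$ is large, and the positive constants $c,C$ depend only on $A$, $F$ and the error law. "Eventually" means almost surely for all large $m$. By the Borel–Cantelli lemma, a failure probability of $O(\log^{-2}n)$ suffices for this.

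So that the lemmas also serve for Theorems 2 and 3, fix numbers $\theta_i\in[-F,F]$ and define
$$e_k=\sum_iW_{ki}\{h_\ell(\theta_i+\epsilon_i)-\theta_i\},\qquad \tilde w_k=u_k+e_k .$$
The choice $\theta_i=f_i$ gives (2). The lemmas use no other property of $f$ than $\|f\|^2\le F^2n$.

Fix a coarse level $\ell$, and drop the subscript from $b$, $M$ and $h$. Note that $M\ge\log^4n\ge2F$. Let $J=\{i:|\theta_i+\epsilon_i|>2M\}$, and let $P_*,E_*$ denote conditioning on $J$ and $(\epsilon_i)_{i\in J}$. The errors remain independent under $P_*$. For $k\in I_\ell$ write
$$w_k=E_*w_k+\xi_k,\qquad e_k=\mu_k+\zeta_k,\qquad \mu_k=E_*e_k .$$
Then $(\xi_k,\zeta_k)$ is the sum over $i$ of the conditionally independent pairs
$$\xi_{ki}=W_{ki}(\epsilon_i-E_*\epsilon_i),\qquad \zeta_{ki}=W_{ki}\{h(\theta_i+\epsilon_i)-E_*h(\theta_i+\epsilon_i)\}.$$
Both are bounded in absolute value by $a=4A\log^{-3}n$. Define
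$$\sigma_k^2=E_*\xi_k^2,\qquad \kappa_k=E_*\xi_k\zeta_k,\qquad \bar\sigma^2=E\min(\epsilon_1^2,\,9n/\log^6n),$$
$$g_k(\tau)=\eta_\tau(w_k)-u_k,\qquad r_k(\tau)=E_*g_k(\tau)^2,\qquad d_k(\tau)=E_*\eta'_\tau(w_k).$$
The functions $r_k,d_k$ are computed for deterministic $\tau$, even when they are later evaluated at a random threshold.

**Lemma 1** *There is an event $\Omega_\ell$, determined by the conditioning variables and of probability at least $1-C/n$, on which, for all $k\in I_\ell$,*
$$|\mu_k|\le C/\log n,\qquad P_*(|w_k|\le2n)=1,\qquad \kappa_k\le\bar\sigma^2+C\log^{-8}n .$$
*On these events $\sigma_k^2\to\sigma^2$ and $\kappa_k\to\sigma^2$, uniformly in $k\in\mathcal C$.*

Proof: We have $P(i\in J)\le P(|\epsilon_1|>M/2)\le CM^{-2}$. The number $J_k$ of points of $J$ in the support of row $k$ therefore has mean at most $CbM^{-2}=C\log^6n$. Let $\Omega_\ell$ be the event that $\max_kJ_k\le C\log^6n$, with a larger $C$, and that $\sum_{i\in J}\epsilon_i^2\le n^2$. The Chernoff and Markov inequalities give its probability. Since $|\epsilon_i|\le3M\le\sqrt n$ off $J$, we have $|w_k|\le\|y\|\le2n$ on $\Omega_\ell$.

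Put $q(\theta)=Eh(\theta+\epsilon_1)-\theta$. The function $h(x)-x$ is 2-Lipschitz and vanishes on $[-M,M]$. Hence $|q(\theta_i)-q(0)|\le CM^{-2}$. Also $|q(0)|\le\sigma$. As $h$ vanishes outside $[-2M,2M]$, for $i\notin J$ we have
$$E_*h(\theta_i+\epsilon_i)=\frac{\theta_i+q(\theta_i)}{P(i\notin J)}=\theta_i+q(0)+O(M^{-2}).$$
For $i\in J$ the left side is $0=\theta_i+q(0)+O(1)$. The row sums to zero, so $q(0)$ cancels and
$$|\mu_k|\le C\big(\sqrt b\,M^{-2}+J_k/\sqrt b\big)\le C\log^6n/\sqrt b\le C/\log n .$$

For $i\notin J$, both $\operatorname{Var}_*\epsilon_i$ and $\operatorname{Cov}_*(\epsilon_i,h(\theta_i+\epsilon_i))$ tend uniformly to $\sigma^2$, because $E\epsilon_1^2I(|\epsilon_1|>M/2)\to0$. Moreover $\sum_{i\in J}W_{ki}^2\le A^2J_k/b\to0$. This proves the two limits. Finally, $h$ is 1-Lipschitz, so each covariance is at most $\operatorname{Var}_*\epsilon_i\le\bar\sigma^2/P(i\notin J)$. This bounds $\kappa_k$. □

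**Lemma 2** *On $\Omega_\ell$, for all $k\in I_\ell$ and $\tau\in[0,\infty]$,*
$$d_k(\tau)\le C\{r_k(\tau)\log n+n^{-2}\},$$
$$|E_*\zeta_kg_k(\tau)-\kappa_kd_k(\tau)|\le C\{r_k(\tau)\log^{-1/2}n+n^{-2}\}.$$

Proof: The cases $\tau=0,\infty$ are immediate, since $r_k(0)\ge\sigma_k^2$. Let $0<\tau<\infty$, and write $r=r_k(\tau)$.

We use the following special case of Proposition 4.5 of Chen, Fang and Shao (2013). If $X$ has variance one and is a sum of independent centered variables bounded by $a'\le1$, then
$$P(X\ge x)=\bar\Phi(x)\{1+O((1+x^3)a')\},\qquad 0\le x\le (a')^{-1/3},$$
with a universal constant. Here $\bar\Phi=1-\Phi$ is the standard normal tail.

Take $X=\xi_k/\sigma_k$. By Bernstein's inequality there is $C_0$ with $P_*(|X|\ge C_0\sqrt{\log n}-1)\le n^{-2}$. Applying the cited result to $\pm X$ gives
$$|P_*(X\le x)-\Phi(x)|\le C\,\bar\Phi(|x|)\log^{-3/2}n,\qquad |x|\le2C_0\sqrt{\log n},\tag{5}$$
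and likewise for $P_*(X<x)$. In this range, moving $x$ by at most $\log^{-1/2}n$ changes $\Phi(x)$ and $\bar\Phi(x)$ by bounded factors.

Let $v\ge\tau$ and $x=(v-E_*w_k)/\sigma_k$, and suppose that $|x|\le C_0\sqrt{\log n}$. The function $\eta_\tau$ is nondecreasing and has slope at least one beyond $v$. Its values on the events $\{w_k\le v\}$ and $\{w_k\ge v+\sigma_k\log^{-1/2}n\}$ thus differ by at least $\sigma_k\log^{-1/2}n$. Hence
$$r\ge\operatorname{Var}_*\eta_\tau(w_k)\ge\frac{\sigma_k^2}{\log n}P_*(X\le x)\,P_*(X\ge x+\log^{-1/2}n)\ge\frac{c\,\bar\Phi(|x|)}{\log n}.\tag{6}$$
By (5), $P_*(|w_k-v|\le2a)\le C(\log^{-3/2}n+a\sqrt{\log n})\bar\Phi(|x|)$. If instead $|x|>C_0\sqrt{\log n}$, this probability is at most $n^{-2}$. The case $v\le-\tau$ is symmetric, so
$$\sup_{|v|\ge\tau}P_*(|w_k-v|\le2a)\le Cr\log^{-1/2}n+n^{-2}.\tag{7}$$
Taking $v=\max(\tau,E_*w_k)$ in the same argument gives $P_*(w_k>\tau)\le Cr\log n+n^{-2}$. The other tail is symmetric and $\eta_\tau'\le2$, which proves the first assertion.

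For the second we use independent copies, as in Stein (1986). Let $(\xi_{ki}',\zeta_{ki}')$ and $\xi_{ki}''$ be conditionally independent copies of $(\xi_{ki},\zeta_{ki})$ and $\xi_{ki}$. Put $w^{(i)}=w_k-\xi_{ki}$. Then
$$E_*\zeta_{ki}g_k=\tfrac12E_*(\zeta_{ki}-\zeta_{ki}')(\xi_{ki}-\xi_{ki}')\int_0^1\eta_\tau'\big(w^{(i)}+x\xi_{ki}+(1-x)\xi_{ki}'\big)\,dx .$$
Every argument of $\eta_\tau'$ here is within $2a$ of $w''=w^{(i)}+\xi_{ki}''$. The variable $w''$ has the conditional law of $w_k$ and is independent of the two differences.

Let $\nu$ be the total variation measure of $\eta_\tau'$. It has mass 6 and is carried by $\{|v|\ge\tau\}$. The integral differs from $\eta_\tau'(w'')$ by at most $\nu([w''-2a,w''+2a])$. Since $|\zeta_{ki}-\zeta_{ki}'|\le|\xi_{ki}-\xi_{ki}'|$, summing over $i$ gives
$$|E_*\zeta_kg_k-\kappa_kd_k|\le\sigma_k^2\int P_*(|w_k-v|\le2a)\,\nu(dv).$$
Now apply (7). □

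The variance implicit in GCV can exceed $\kappa_k$ by an amount that tends to zero arbitrarily slowly. The next lemma removes the effect of this by raising the comparison threshold slightly.

**Lemma 3** *Fix $\delta\in(0,1)$. Put $\tau'=\tau+\delta$ if $\tau>0$, and $\tau'=0$ if $\tau=0$. On $\Omega_\ell$, for $n\ge n_0(\delta)$, all $k\in I_\ell$ and all $\tau$,*
$$r_k(\tau')\le(1+C\delta^{1/4})r_k(\tau),\qquad d_k(\tau')\le C\delta^{-2}r_k(\tau).$$

Proof: Again we may assume $0<\tau<\infty$. Write $r=r_k(\tau)$ and $\pi=P_*(|w_k|>\tau)$. By the Berry–Esseen theorem, $w_k$ falls in an interval of length $x$ with conditional probability at most $C(x+a)$. As $\eta_\tau$ has slope at least one outside $[-\tau,\tau]$,
$$P_*\big(|w_k|>\tau,\ |g_k(\tau)|\le x\big)\le C(x+a).$$
When $|w_k|\le\tau$ we have $|g_k(\tau)|=|u_k|$. Taking $x$ to be a small constant, and then a small multiple of $\pi$, gives
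$$r\ge c\min(u_k^2,1),\qquad\text{and}\qquad r\ge c\pi^3\ \text{ if }\pi\ge\sqrt\delta.\tag{8}$$

The value $\eta_{\tau+\delta}(w_k)$ lies between $0$ and $\eta_\tau(w_k)$, within $2\delta$ of the latter. Therefore
$$|g_k(\tau+\delta)|\le|g_k(\tau)|+\min(|u_k|,2\delta)\,I(|w_k|>\tau).$$
By (8), the conditional second moment of the last term is at most $C\sqrt\delta\,r$ if $\pi<\sqrt\delta$. Otherwise it is at most $4\delta^2\pi\le4\delta\pi^3\le C\delta r$. Minkowski's inequality gives the first assertion.

If $|w_k|>\tau+\delta$, then $|\eta_\tau(w_k)|>\delta$. For $|u_k|\le\delta/2$ this gives $P_*(|w_k|>\tau+\delta)\le4r/\delta^2$. For $|u_k|>\delta/2$, (8) gives $1\le Cr/\delta^2$. The second assertion follows. □

We now combine the levels, each with its own conditioning. For $k\in I_\ell$, evaluate $g_k,r_k,d_k$ at $t_\ell$, and define
$$K(t)=\sum_{\mathcal C}g_k^2+\sum_{\mathcal F}\hat u_k^2,\qquad r(t)=\sum_{\mathcal C}r_k+\sum_{\mathcal F}\hat u_k^2,\qquad d(t)=\sum_{\mathcal C}d_k,$$
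$$\Delta(t)=r(t)\log^{-1/2}n+\sqrt{r(t)}\,\log^2n+\log^3n .$$

**Lemma 4** *Eventually, $\max_{\mathcal C}|e_k|\le C\sqrt{\log n}$, and there is a random number $Q_0$, not depending on $t$, such that for all $t$*
$$|K-r|+|D-d|+\Big|Q-Q_0-r+2\sum_{\mathcal C}\kappa_kd_k\Big|\le C\Delta,\qquad d\le C(r\log n+1).$$

Proof: The bound on $d$ follows from Lemma 2. Fix a coarse level and one of its classes, and work under $P_*$ on $\Omega_\ell$. The pairs $(w_k,\zeta_k)$ in the class are independent. Let $R(\tau)$ be the sum of $r_k(\tau)$ over the class. We claim that, with conditional probability at least $1-C/n$, each of the class sums
$$\sum g_k(\tau)^2,\qquad\sum\zeta_kg_k(\tau),\qquad\sum\eta_\tau'(w_k)$$
differs from its conditional mean, simultaneously for all $\tau$, by at most
$$C\big\{\sqrt{R(\tau)}\,\log^{3/2}n+\log^2n\big\}.\tag{9}$$

*The first two sums.* Put $V_k=1+|\xi_k|+|\zeta_k|$. By Bernstein's inequality we can choose $H=C\sqrt{\log n}$ with $E_*V_k^2I(V_k>H)\le n^{-4}$. In particular all $V_k\le H$ except with probability $n^{-3}$, which also yields the bound on $e_k$.

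Since $\eta_\tau$ is 2-Lipschitz, $|g_k-E_*g_k|\le CV_k$. If $Y_k$ denotes either $g_k^2-(E_*g_k)^2$ or $\zeta_kg_k$, it follows that
$$|Y_k|\le CV_k\big(|g_k|+\sqrt{r_k}\big).$$
Thus $Y_kI(V_k\le H)$ has second moment at most $CH^2r_k$ and absolute value at most $CH(\sqrt R+H)$. By the Cauchy–Schwarz inequality, its mean is within $Cn^{-2}\sqrt{r_k}$ of $E_*Y_k$. For fixed $\tau$, Bernstein's inequality gives (9) for the truncated sums with failure probability at most $n^{-7}$.

Take a union bound over the multiples of $n^{-4}$ in $[0,2n]$. The function $g_k$ is 2-Lipschitz in $\tau$, bounded by $3n$, and constant for $\tau\ge2n$. Passing from the grid to arbitrary $\tau$ therefore changes the sums and their means by $O(n^{-2})$.

*The third sum.* Let $N(v)$ count the indices in the class with $|w_k|>v$. The half-lines $(v,\infty)$ can be bracketed by $O(n)$ open or closed half-lines, placed at the quantiles of $E_*N$, so that expected counts within a bracket differ by at most one. Bernstein's inequality then gives, except with probability $n^{-1}$,
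$$|N(v)-E_*N(v)|\le C\big\{\sqrt{E_*N(v)\log n}+\log n\big\}\qquad\text{for all }v\ge0 .$$
For $0<\tau<\infty$,
$$\sum\eta_\tau'(w_k)=2N(\tau)-\int_\tau^\infty N(v)\,2\tau^2v^{-3}\,dv,$$
and the weight in the integral has mass one. For $v\ge\tau$, Lemma 2 gives $E_*N(v)\le C\{R(\tau)\log n+1\}$. This proves the claim, since the sum is deterministic for $\tau=0,\infty$.

*Summation.* There are $O(\log n)$ classes in all. By the Cauchy–Schwarz inequality, the bounds (9) add up to at most $C(\sqrt r\log^2n+\log^3n)$. Together with Lemma 2, this shows that eventually
$$|K-r|+|D-d|+\Big|\sum_{\mathcal C}(\zeta_kg_k-\kappa_kd_k)\Big|\le C\Delta .$$
Now expand
$$Q=\|w_{\mathcal F}\|^2+\|e\|^2+K-2\sum_{\mathcal C}\zeta_kg_k-2\sum_{\mathcal C}\mu_kg_k .$$
The first two terms go into $Q_0$, and only the last sum remains to be treated.

Let $\rho=\log^{-1/2}n$, so that $|\mu_k|\le C\rho^2$. If $|u_k|\le\rho$, write $\mu_kg_k=\mu_k\hat u_k-\mu_ku_k$ and absorb the second term in $Q_0$. For every $k$, what is left is at most $C\rho g_k^2$ in absolute value when $\hat u_k=0$. When $\hat u_k\ne0$ it is at most $C\rho^2(|g_k|+\rho)\le C\rho(g_k^2+\rho^2)$. At most $D$ coarse coefficients have $\hat u_k\neq0$. The total is therefore at most $C\rho(K+\rho^2D)\le C\Delta$. □

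**Lemma 5** *Almost surely $\|\epsilon\|^2/n\to\sigma^2$. Eventually $z_1^2\le\log^2n$, $z_1^2+\|z_{\mathcal C}\|^2\le n/\log^2n$, and*
$$\max_{\mathcal C}\kappa_k-C\log^{-3/2}n\le\frac{\|w_{\mathcal F}\|^2}{n}\le\sigma^2+o(1)+\frac{U_n}{n}.$$

Proof: Since $n$ runs through powers of two, the series $\sum_m nP(\epsilon_1^2>n)$ and $\sum_mn^{-1}E\epsilon_1^4I(\epsilon_1^2\le n)$ converge. Truncation and Chebyshev's inequality give the first assertion.

The variables $\min(\epsilon_i^2,9n/\log^6n)$ have variance at most $9\sigma^2n/\log^6n$. Hence $\|\epsilon\|^2/n\ge\bar\sigma^2-\log^{-3/2}n$ except with probability $O(\log^{-3}n)$.

The $z_k$ are uncorrelated with variance $\sigma^2$, and $1+|\mathcal C|\le2n/B$. Markov's inequality gives the two bounds on $z$, and also $|\langle u_{\mathcal F},z_{\mathcal F}\rangle|\le n^{2/3}$ eventually. The last assertion now follows from Lemma 1 and the identity
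$$\|w_{\mathcal F}\|^2=\|\epsilon\|^2-z_1^2-\|z_{\mathcal C}\|^2+2\langle u_{\mathcal F},z_{\mathcal F}\rangle+U_n.\qquad\square$$

Proof for Theorem 1: Take $\theta_i=f_i$ and fix $\delta\in(0,1)$. For $t\in\mathcal T$, let $t'\in\mathcal T$ be obtained by adding $\delta$ to the nonzero coordinates, and put $S=G(t')$. All bounds below hold eventually, uniformly in $t$.

From $G(\hat t)\le S+1/n$ and $Q(t')\ge S\{n-2D(t')\}$ we obtain
$$Q(\hat t)+2SD(\hat t)\Big(1-\frac{D(\hat t)}{2n}\Big)\le Q(t')+2SD(t')+1.\tag{10}$$
The definition of $Q$ and Lemma 4 give
$$\|w_{\mathcal F}\|^2\le Q(t')\le\|w_{\mathcal F}\|^2+2\|e\|^2+2K(t'),\qquad\|e\|^2=o(n).\tag{11}$$

By the lower bound in (11), Lemma 5 and $D\le4n/B$,
$$S\Big(1-\frac{D(\hat t)}{2n}\Big)\ge\max_{\mathcal C}\kappa_k-C\log^{-3/2}n .$$
Since $d_k\ge0$ and $d\log^{-3/2}n\le C\Delta$, Lemma 4 shows that the left side of (10) is at least $Q_0+r(\hat t)-C\Delta(\hat t)$.

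By the upper bound in (11) and Lemma 5,
$$SD(t')\le(\sigma^2+o(1))D(t')+C\{U_n+K(t')\}/B .$$
As $\kappa_k\to\sigma^2$ uniformly, the right side of (10) is at most
$$Q_0+r(t')+o(1)\,d(t')+C\Delta(t')+CU_n/B .$$
Lemma 3 applies to the coarse levels, and raising a threshold cannot increase $\hat u_k^2$ at a fine level. Hence
$$r(\hat t)-C\Delta(\hat t)\le(1+C\delta^{1/4}+o(1))\,r(t)+C\Delta(t)+CU_n/B,$$
where $C$ does not depend on $\delta$.

Solve this quadratic inequality for $\sqrt{r(\hat t)}$. Lemma 4 also implies
$$|\sqrt K-\sqrt r|\le C\big(\sqrt r\log^{-1/2}n+\log^2n\big).\tag{12}$$
Since $\delta$ is arbitrary, we conclude that
$$\sqrt{K(\hat t)}\le(1+o(1))\inf_{\mathcal T}\sqrt K+O\big(\log^2n+\sqrt{U_n/B}\big).\tag{13}$$
In general $|\sqrt L-\sqrt K|\le\sqrt{U_n}+|z_1|$, which gives the first assertion. On a truncated family $L=K+U_n+z_1^2$, and $U_n/B\le L^*/B=o(L^*)$. Thus (13) gives the second. □

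Proof for Corollary 1: Condition (4) gives $U_n=O(n^{1-2s}B^{2s})$. The levels below $j$ are coarse and unshrunk, so eventually $r(t)\ge(2^j-1)\sigma^2/2$ for all $t\in\mathcal T$. By (12) and $U_n=o(2^j)$, we have $L^*\ge c2^j$. The remainder in Theorem 1 is therefore $o(\sqrt{L^*})$. □

**3.3. Proofs for Theorem 2 and Theorem 3.** We now take $\theta_i=0$. Then $\tilde w$ is only a device of the proof, and $f$ need not be bounded. Constants may also depend on the parameters in the two theorems.

Proof for Theorem 2: For coarse $k\in I_\ell$ let
$$\omega_k=w_k-\tilde w_k=\sum_iW_{ki}\{\epsilon_i-h_\ell(\epsilon_i)\}.$$
On a truncated family, (1) is (3) with $Q$ replaced by
$$Q^\circ=\|w-\hat u\|^2=Q+\|\omega\|^2+2\langle\omega,e\rangle-2\sum_{\mathcal C}\omega_kg_k.\tag{14}$$
The two middle terms on the right do not depend on $t$. The last is at most $2\|\omega\|\sqrt K\le C\|\omega\|(\sqrt r+\log^2n)$ in absolute value.

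Thus Lemma 4 holds for $Q^\circ$, with a new constant $Q_0^\circ$ and with $\|\omega\|(\sqrt r+\log^2n)$ added to $\Delta$. By Lemma 5, (11) holds for $Q^\circ$ with $z_{\mathcal C}$ in place of $e$. The proof for Theorem 1 now gives
$$\sqrt{L(\check t)}\le(1+o(1))\sqrt{L^*}+O(\log^2n+\|\omega\|).$$

The rows sum to zero, so $E\omega_k=0$ and $E\omega_k^2\le E\epsilon_1^2I(|\epsilon_1|>M_\ell)\le CM_\ell^{2-p}$. Summing over the coarse levels gives $E\|\omega\|^2\le CnB^{-p/2}\log^{3p-6}n$. By Markov's inequality, eventually
$$\|\omega\|^2\le nB^{-p/2}\log^{3p}n.\tag{15}$$
Under the exponential moment condition, eventually $\max_i|\epsilon_i|\le\log^4n\le\min_\ell M_\ell$, and then $\omega=0$. □

Proof for Theorem 3: Let $t^\tau$ be the member of $\mathcal T$ with threshold $\tau$ at all coarse levels $\ell\ge j$. By (4) and Markov's inequality, $L(t^\infty)\le n^{\alpha+o(1)}$. As in the proof for Corollary 1, $L\ge K\ge cn^\alpha$ throughout $\mathcal T$. Hence $L^*=n^{\alpha+o(1)}$.

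All moments of order less than $p$ are finite. So (15) gives $\|\omega\|^2\le n^{\gamma+o(1)}$, and Theorem 2 gives both the case $\gamma<\alpha$ and the upper bound when $\gamma>\alpha$.

It remains to prove the lower bound when $\gamma>\alpha$. Fix $\delta>0$ with $2p\delta<\gamma-\alpha$ and an integer $i_0>1/\delta$. Put $\tau_i=2^in^\delta$, and now let $N(\tau)$ count the coarse $k>2^j$ with $|w_k|>\tau$. We first show that
$$N(\tau_{i_0})\ge n^{\gamma-p\delta-o(1)}.\tag{16}$$

Take a row $k$ at the finest coarse level. There $B\le b<2B$, and the level is at least $j$ because $\beta<1-\alpha$. The row has unit norm, so by Assumption 2 at least $b/(2A^2)$ of its entries have absolute value at least $(2Ab)^{-1/2}$. With $x=2\tau_{i_0}$, the sum $\Pi=\sum_iP(|W_{ki}\epsilon_i|>2x)$ therefore satisfies
$$cb\,(x\sqrt b)^{-p}\le\Pi\le\sigma^2/(4x^2).$$
The event $\{|z_k-W_{ki}\epsilon_i|\le x\}$ is independent of $\epsilon_i$ and has probability at least $1/2$. Bonferroni's inequality gives $P(|z_k|>x)\ge\Pi/2-\Pi^2\ge\Pi/4$.

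Some class at this level has at least $n/(Ab)$ rows, and their $z_k$ are independent. By Chebyshev's inequality, eventually at least $cnb^{-p/2}x^{-p}$ of them have $|z_k|>x$. By (4), only $O(n^\alpha)$ have $|u_k|>1$. This proves (16).

Some $i<i_0$ satisfies $N(\tau_i)\le n^\delta N(\tau_{i+1})$, since otherwise $N(\tau_0)>n^{\delta i_0}>n$. For this $i$,
$$Q^\circ(t^\infty)-Q^\circ(t^{\tau_i})=\sum\Big(w_k^2-\frac{\tau_i^4}{w_k^2}\Big)\ge3\tau_i^2N(\tau_{i+1}),$$
where the sum runs over the indices counted by $N(\tau_i)$. Since $Q^\circ\le\|y\|^2\le Cn$ and $D\le4n/B$,
$$Q^\circ(\check t)\le n\,GCV(t^{\tau_i})+1\le Q^\circ(t^{\tau_i})+C\{2^j+N(\tau_i)\}.$$
Consequently
$$Q^\circ(t^\infty)-Q^\circ(\check t)\ge(3n^{2\delta}-Cn^\delta)N(\tau_{i+1})-C2^j\ge n^{\gamma-p\delta-o(1)}.\tag{17}$$

On the other hand, Lemma 4, (12) and (14) give, for all $t\in\mathcal T$,
$$|Q^\circ(t)-Q_0^\circ|\le C\big\{K(t)\log n+\|\omega\|\sqrt{K(t)}+\log^5n\big\}.$$
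At $t^\infty$ the right side is at most $n^{(\gamma+\alpha)/2+o(1)}$, which is negligible in (17). At $\check t$ it must therefore be at least $n^{\gamma-p\delta-o(1)}$. This forces $L(\check t)\ge K(\check t)\ge n^{\gamma-2p\delta-o(1)}$. Let $\delta$ tend to zero along a sequence. □

**3.4. Soft thresholding and high dimensional data.** Theorems 1 and 2 also hold for soft thresholding. That rule is odd, vanishes on $[-\tau,\tau]$, has slope one elsewhere, is 1-Lipschitz in $\tau$, and moves toward zero as $\tau$ increases. The only changes in the proofs are that $\nu$ has mass 2 in Lemma 2 and that the third sum in Lemma 4 equals $N(\tau)$.

The same two theorems hold for tensor product transforms in a fixed dimension. Each orientation at each resolution is treated as a level, with $b$ equal to $n$ divided by its number of coefficients. Assumption 2 then holds, there are $O(\log n)$ levels, and the sums over levels remain geometric. For images with edges $U_n$ need not be negligible, so the truncated statement is the more informative one there.

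## 4. Concluding discussion

Normal errors are not needed for GCV to select BLUPWAVE thresholds efficiently. With the cleaned score, a finite variance suffices for bounded signals, provided the oracle loss dominates the remainder in Theorem 1. The original score is efficient on truncated families for light tails when $L^*/\log^4n\to\infty$. For polynomial tails, in the setting of Theorem 3, it can lose a power of $n$.

The results have limits. They do not give efficiency when $L^*=O(\log^4n)$, or, for untruncated families, when the fine-level energy is comparable to $L^*$. In particular, Corollary 1 does not allow the arbitrarily slow growth of $j$ that Lu, Huang and Lin permit in their restricted threshold range. Selection of the wavelet basis is not covered. The powers of $\log n$ were chosen for the proofs and are far too large to serve as tuning recommendations at ordinary sample sizes.

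## References

Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.*, 33, 2164–2193.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 1864–1903.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics*, 37, 373–384.

Bruce, A. G., Donoho, D. L., Gao, H.-Y. and Martin, R. D. (1994). Denoising and robust nonlinear wavelet analysis. *Proc. SPIE*, 2242.

Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.*, 37, 569–595.

Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. *Ann. Probab.*, 41, 262–293.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*, 31, 377–403.

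Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, 90, 1200–1224.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.*, 50, 2737–2766.

Gao, H.-Y. (1998). Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.*, 7, 469–488.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, 69, 383–393.

Huang, S.-Y. and Lu, H. H.-S. (2000). Bayesian wavelet shrinkage for nonparametric mixed-effects models. *Statist. Sinica*, 10, 1021–1040.

Jansen, M. (2015). Generalized cross validation in variable selection with and without shrinkage. *J. Statist. Plann. Inference*, 159, 90–104.

Jansen, M., Malfait, M. and Bultheel, A. (1997). Generalized cross validation for wavelet thresholding. *Signal Processing*, 56, 33–44.

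Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14, 1101–1112.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15, 958–975.

Lu, H. H.-S., Huang, S.-Y. and Lin, F.-J. (2003). Generalized cross-validation for wavelet shrinkage in nonparametric mixed effects models. *J. Comput. Graph. Statist.*, 12, 714–730.

Neumann, M. H. and Spokoiny, V. G. (1995). On the efficiency of wavelet estimators under arbitrary error distributions. *Math. Methods Statist.*, 4, 137–166.

Oh, H.-S., Nychka, D. W. and Lee, T. C. M. (2007). The role of pseudo data for robust smoothing with application to wavelet regression. *Biometrika*, 94, 893–904.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics, Hayward, CA.
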